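# Gradient regularity for a controlled chemotaxis model: the critical dimension for a diffusivity with two simple zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a volume-filling chemotaxis system with a bounded bilinear control, in a smooth bounded domain of $\mathbb R^d$, $d\ge2$. The diffusivity $a(N)$ vanishes at the densities $N=0$ and $N=1$. In their study of the adjoint problem, Chamoun, Saad, Sayah and Serhal assume that $\sqrt{a(N)}\,\nabla N$ is bounded. We decide when this is true if both zeros of $a$ are simple, as for $a(N)=N(1-N)$.

For $d\le3$, the bound holds away from $t=0$ for every weak solution. It holds up to $t=0$ for $C^2$ initial data satisfying the Neumann condition. For every $d\ge4$ and every smooth $a$ of this type, it fails at a positive time for a solution in a ball, with a control acting in the whole ball.

The main step is a new estimate for the porous medium equation $\partial_tu=\Delta u^2$. Its bounded nonnegative solutions are locally Hölder continuous in space, with exponent $32/39$ if $d=2$ and $17/25$ if $d=3$.

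## 1 Introduction

Cells that follow the gradient of a chemical signal are commonly described by the model of Keller and Segel [18]. When the cells occupy a finite volume, their motion stops both in vacuum and at the packing density. One may try to steer them by adding or removing chemical at a rate proportional to its concentration. This leads to the system studied by Chamoun, Saad, Sayah and Serhal [10]:

$$
\begin{cases}
\partial_tN-\nabla\cdot(a(N)\nabla N)+\nabla\cdot(\chi(N)\nabla C)=0,\\
\partial_tC-\Delta C=\alpha N-\beta C+fC\,1_{\Omega_c},
\end{cases}
\qquad\text{in }Q_T=(0,T)\times\Omega,
\tag{1.1}
$$

$$
a(N)\nabla N\cdot\eta=\nabla C\cdot\eta=0\ \text{ on }(0,T)\times\partial\Omega,\qquad (N,C)(0)=(N_0,C_0).
\tag{1.2}
$$

Here $N\in[0,1]$ is the cell density, $C$ the concentration, $f$ the control, $\Omega_c\subset\Omega$ the control region and $\eta$ the outer normal. Both $a$ and $\chi$ vanish at $0$ and $1$, so the density can have two kinds of free boundary.

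For degenerate volume-filling models without control, weak solutions were constructed in [20, 6]; see [15, 22] for recent developments. Bendahmane, Karlsen and Urbano [6] also proved local Hölder continuity of the density. Their method gives no explicit exponent and no gradient bound.

For the controlled system, [10] proves the existence of optimal controls in the plane. Its two existence theorems for the adjoint system assume

$$
\sqrt{a(N)}\,\nabla N\in L^\infty(Q_T).
\tag{1.3}
$$

This is a condition on the unknown state, and [10] gives no condition on the data that implies it.

The difficulty is already present in the porous medium equation $\partial_tu=\Delta u^m$. A simple zero of $a$ corresponds to $m=2$, and (1.3) then says that $u^{3/2}$ is Lipschitz in space. The pressure $u^{m-1}$ is Lipschitz in one dimension [4]. In higher dimensions it is Hölder continuous [9], but it need not be Lipschitz when a hole in the support closes [5].

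Bernstein's method bounds the gradient of explicit powers of $u$ in Bénilan's range $(m-1)^2(d-1)<1$; see [7, 12]. The value $m=2$ lies on the edge of this range for $d=2$ and outside it for $d=3$. For general $m$, pointwise bounds are known for the gradient of a sufficiently high power [23], and $L^4$ bounds for the pressure gradient [1, 13]. To our knowledge, the Lipschitz continuity of $u^{3/2}$ for $m=2$, $d=3$ was open even without drift.

We show that, for simple zeros, the bound (1.3) holds at positive times when $d\le3$ and can fail when $d\ge4$. The positive result allows every bounded control and needs no relation between $a$ and $\chi$. It rests on the observation that $\int|\nabla v|^q$ is a Lyapunov functional for the porous medium equation, where $v$ is a suitable power of $u$ and $q$ is large but finite. For $m=2$ we use $q=26$ in the plane and $q=20$ in space.

Several techniques are borrowed. Reducing such a monotonicity property to the positivity of a polynomial is the systematic integration by parts of Jüngel and Matthes [17]. The passage from a Liouville theorem to an a priori bound follows Gidas and Spruck [16]; for a related transfer of regularity to porous medium equations with sources, see [3]. The auxiliary function in our counterexample is in the spirit of Friedman and McLeod [14].

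The paper is organized as follows.

- Section 2 gives the assumptions and the main results.
- Section 3 proves the Hölder estimate for the porous medium equation.
- Section 4 proves the gradient estimate for (1.1)–(1.2).
- Section 5 constructs the counterexample for $d\ge4$.
- Section 6 concludes.

## 2 Preliminaries and main results

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with smooth boundary, $\Omega_c\subset\Omega$ is measurable, and $\alpha,\beta\ge0$. We assume that, for some $n\in[1,2)$,

$$
a\in C^1[0,1],\quad a>0\text{ on }(0,1),\quad \lim_{z\downarrow0}\frac{a(z)}{z^n}=a_0\in(0,\infty),\quad \lim_{z\downarrow0}\frac{a(1-z)}{z^n}=a_1\in(0,\infty),
\tag{2.1}
$$

$$
\chi\in C^1[0,1],\qquad\chi(0)=\chi(1)=0,
\tag{2.2}
$$

$$
f\in L^\infty(Q_T),\qquad 0\le N_0\le1,\qquad 0\le C_0\in L^\infty(\Omega).
\tag{2.3}
$$

The zeros of $a$ are simple when $n=1$. We write $A(z)=\int_0^za$ and $\omega(z)=z(1-z)$, and we fix $p=d+3$. Constants denoted by $K$ may change from line to line.

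**Definition 2.1** (see [10])**.** A weak solution of (1.1)–(1.2) is a pair $(N,C)$ with $0\le N\le1$, $0\le C\in L^\infty(Q_T)$ and

$$
A(N),\,C\in L^2(0,T;H^1(\Omega)),\qquad \partial_tN,\,\partial_tC\in L^2(0,T;H^1(\Omega)').
$$

It takes the initial values and satisfies, for all $\psi\in L^2(0,T;H^1(\Omega))$,

$$
\int_0^T\langle\partial_tN,\psi\rangle+\iint_{Q_T}\big(\nabla A(N)-\chi(N)\nabla C\big)\cdot\nabla\psi=0,
$$

$$
\int_0^T\langle\partial_tC,\psi\rangle+\iint_{Q_T}\nabla C\cdot\nabla\psi=\iint_{Q_T}(\alpha N-\beta C+fC1_{\Omega_c})\psi .
$$

Weak solutions exist [6, 10], and we do not need their uniqueness. Our estimates cover the following cases.

| Case | $d$ | $n$ | $\gamma$ |
|---|---|---|---|
| (i) | $2$ | $1$ | $32/39$ |
| (ii) | $3$ | $1$ | $17/25$ |
| (iii) | $2$ | $1\le n\le9/7$ | $40/51$ |
| (iv) | $2$ | $1\le n<2$ | $7/10$ |

**Theorem 2.2.** *Assume (2.1)–(2.3) and one of (i)–(iv). Let $(N,C)$ be any weak solution and let $0<\tau<T$. Then $N$ belongs to $L^2(\tau,T;H^1(\Omega))$ and is continuous on $[\tau,T]\times\overline\Omega$. On this set, $\nabla N$ is continuous wherever $0<N<1$, and*

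$$
|\nabla N|\le K\,\omega(N)^{1-n/\gamma}\ \text{ where }0<N<1,\qquad |N(t,x)-N(t,x')|\le K|x-x'|^{\gamma/n}.
\tag{2.4}
$$

*The constant depends only on $a,\chi,\alpha,\beta,\Omega,T,\tau$ and on upper bounds for $\|f\|_\infty$ and $\|C_0\|_\infty$.*

*If $N_0,C_0\in C^2(\overline\Omega)$ have zero normal derivative, one may take $\tau=0$. The constant then also depends on their $C^2$ norms.*

By (2.1) and (2.4),

$$
\sqrt{a(N)}\,|\nabla N|\le K\omega(N)^{1+n/2-n/\gamma},\qquad a(N)|\nabla N|\le K\omega(N)^{1+n-n/\gamma}.
$$

The first exponent equals $9/32$ in case (i) and $1/34$ in case (ii). It is positive in case (iii), because $40/51>18/23\ge 2n/(n+2)$. The second exponent is positive in all four cases. Since $\nabla N=0$ almost everywhere on $\{\omega(N)=0\}$, we obtain the following.

**Corollary 2.3.** *In the setting of Theorem 2.2, in cases (i)–(iii), $\sqrt{a(N)}\,\nabla N$ is bounded and continuous on $[\tau,T]\times\overline\Omega$. It vanishes where $N\in\{0,1\}$. In case (iv), the same is true of $a(N)\nabla N$.*

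*In particular, in cases (i)–(iii), (1.3) holds for $C^2$ initial data with zero normal derivative. The bound is uniform over all controls with $f_{\min}\le f\le f_{\max}$, so it applies to every optimal state of the control problem in [10].*

The restriction on the dimension is sharp.

**Theorem 2.4.** *Let $d\ge4$ and let $\Omega=\Omega_c$ be the unit ball. Let $a\in C^\infty[0,1]$ satisfy (2.1) with $n=1$, and let $\chi$ satisfy (2.2). Then there are $0<\tau<T$, a Lipschitz $N_0$, a constant $C_0$, a bounded control and a weak solution such that*

$$
N\notin L^\infty\big(\tau,T;C^{\gamma'}(\overline\Omega)\big)\qquad\text{for every }\gamma'>5/8 .
$$

*In particular, $\sqrt{a(N)}\,\nabla N\notin L^\infty((\tau,T)\times\Omega)$.*

Theorem 2.2 depends on an estimate for the porous medium equation with $m=n+1$, which we write as

$$
\partial_tu=\nabla\cdot(u^n\nabla u).
\tag{2.5}
$$

**Theorem 2.5.** *In each of the cases (i)–(iv), there are $\gamma_0\in(\gamma,1)$ and $K$, depending only on $d$ and $n$, with the following property. Every continuous weak solution of (2.5) in $(-1,0]\times B_1$ with $0\le u\le1$ satisfies*

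$$
|u^n(t,x)-u^n(t,x')|\le K|x-x'|^{\gamma_0}\qquad\text{for }-\tfrac12\le t\le0,\quad x,x'\in B_{1/2}.
$$

**Remark 2.6.** For $d=2$ and $n=1$, the focusing solution of [5] is a multiple of a power of $|x|$ when its hole closes. The numerical value of that power is $2-1/0.8563\approx0.832$ [8, Table II]. According to this value, the exponent $32/39\approx0.8205$ is within $0.012$ of the best possible one. The proofs do not use this comparison.

**Remark 2.7.** The adjoint theorems of [10] also assume that $a'$ is bounded above by a constant multiple of $a$. Together with $a(0)=0$, this forces $a\equiv0$ by Gronwall's lemma. We do not use that assumption, and we make no claim here about the adjoint system.

We use three known results.

**(T1) Parabolic regularity** [19, 21]. Suppose $w\in W^{2,1}_p$ solves $\partial_tw-e\Delta w=F$ in $(-\delta^2,0]\times(B_\delta\cap D)$, with zero normal derivative on $B_\delta\cap\partial D$. Suppose $e$ is continuous and lies between two positive constants. Then, on the cylinder of half the size, the $W^{2,1}_p$ norm of $w$ and a Hölder norm of $\nabla w$ are at most $K(\|w\|_\infty+\|F\|_p)$. Here $K$ depends only on $d$, $\delta$, the bounds and modulus of continuity of $e$, and the smoothness of $\partial D$. We also use the global $W^{2,1}_p$ estimate for the heat equation and the classical solvability of uniformly parabolic Neumann problems.

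**(T2) Approximation** [11, 25]. On a smaller cylinder, a continuous nonnegative weak solution $u$ of (2.5) is the uniform limit of the positive smooth solutions with parabolic boundary values $u+\varepsilon$.

**(T3) Continuity with two degeneracies** (Urbano [24]). Assume (2.1). Local weak solutions of $\partial_tu=\Delta A(u)$ in $(-1,0]\times B_1$ with values in $[0,1]$ have a modulus of continuity on $(-\frac12,0]\times B_{1/2}$ that depends only on $a$ and $d$.

## 3 Hölder estimate for the porous medium equation

This section proves Theorem 2.5. We derive an identity with free parameters, choose them to make the dissipation coercive, and then localize.

### 3.1 A pointwise identity

Let $u>0$ be a smooth solution of (2.5). Fix $q\ge4$, $\sigma,\theta\in(0,1)$ and $\lambda\in\mathbb R$. The function $v=u^{n/\sigma}$ solves

$$
\partial_tv=v^\sigma\Delta v+\ell\,v^{\sigma-1}|\nabla v|^2,\qquad \ell=\sigma\Big(1+\frac1n\Big)-1 .
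\tag{3.1}
$$

Define the $C^1$ vector fields

$$
F_0=|\nabla v|^{q-2}\,\partial_tv\,\nabla v,\qquad
F_1=v^{\sigma-1}|\nabla v|^q\nabla v,\qquad
F_2=v^\sigma|\nabla v|^{q-2}\big(\Delta v\,\nabla v-D^2v\,\nabla v\big),
$$

and set $F=F_0-\lambda F_1-\theta F_2$.

At a point where $\nabla v\ne0$, take an orthonormal basis whose first vector is $\nabla v/|\nabla v|$, and write

$$
\mathcal M=\frac{v\,D^2v}{|\nabla v|^2}=\begin{pmatrix}X&Z^{T}\\ Z&S\end{pmatrix},\qquad
Y=\operatorname{tr}S,\qquad S^\circ=S-\frac{Y}{d-1}I,\qquad \mu=v^{\sigma-2}|\nabla v|^{q+2}.
$$

Here $X$ is a scalar and $S$ is a symmetric matrix of size $d-1$.

**Proposition 3.1.** *We have $\frac1q\partial_t|\nabla v|^q+\mathcal D=\nabla\cdot F$. Here $\mathcal D=0$ where $\nabla v=0$, and elsewhere*

$$
\mathcal D=\mu\big(P(X,Y)+\theta q|Z|^2+\theta|S^\circ|^2\big),
$$

$$
P=\big((q-1)X+Y\big)(X+Y+\ell)-\lambda\big((q+1)X+Y+\sigma-1\big)-\theta\Big(\sigma Y+qXY+\frac{d-2}{d-1}Y^2\Big).
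$$

*Proof.* Every term vanishes where $\nabla v=0$. Elsewhere,

$$
\partial_tv=v^{\sigma-1}|\nabla v|^2(X+Y+\ell),\qquad
\nabla\cdot(|\nabla v|^{q-2}\nabla v)=v^{-1}|\nabla v|^q\big((q-1)X+Y\big).
$$

The product rule therefore gives

$$
\nabla\cdot F_0=\tfrac1q\partial_t|\nabla v|^q+\mu\big((q-1)X+Y\big)(X+Y+\ell),
$$

$$
\nabla\cdot F_1=\mu\big((q+1)X+Y+\sigma-1\big).
$$

The field $\Delta v\,\nabla v-D^2v\,\nabla v$ has components $v^{-1}|\nabla v|^3(Y,-Z)$ and divergence $(\Delta v)^2-|D^2v|^2$. Differentiating the three factors of $F_2$ in turn, we find

$$
\nabla\cdot F_2=\mu\Big(\sigma Y+(q-2)(XY-|Z|^2)+2XY-2|Z|^2+Y^2-|S|^2\Big).
$$

Since $|S|^2=|S^\circ|^2+Y^2/(d-1)$, the identity follows. ∎

### 3.2 Choice of the parameters

**Proposition 3.2.** *In each of the cases (i)–(iv), the parameters can be chosen so that $\gamma_0:=\sigma(1-d/q)>\gamma$ and*

$$
P(X,Y)\ge c\,(1+X^2+Y^2)\quad\text{on }\mathbb R^2
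$$

*for some $c>0$.*

*Proof.* Given $q,\sigma,\theta$, put

$$
c_2=1-\theta\,\frac{d-2}{d-1},\qquad H=\frac{q(1-\theta)}{2c_2},\qquad
\lambda=\frac{(q-1)\ell-H(\ell-\theta\sigma)}{q+1-H},\qquad G=\frac{\ell-\theta\sigma-\lambda}{2c_2}.
$$

Expanding $P$ gives

$$
P=(q-1)X^2+q(1-\theta)XY+c_2Y^2+\big((q-1)\ell-(q+1)\lambda\big)X+(\ell-\theta\sigma-\lambda)Y+\lambda(1-\sigma).
$$

Our choice of $\lambda$ makes the coefficient of $X$ equal to $2c_2HG$. Hence

$$
P=c_2(Y+HX+G)^2+c_1X^2+c_0,\qquad c_1=q-1-c_2H^2,\qquad c_0=\lambda(1-\sigma)-c_2G^2 .
\tag{3.2}
$$

We take the following values. All entries are rational; those of $\lambda$, $G$ and $c_0$ are shown rounded.

| Case | $n$ | $q$ | $\sigma$ | $\theta$ | $\ell$ | $H$ | $\lambda$ | $G$ | $c_0$ |
|---|---|---|---|---|---|---|---|---|---|
| (i) | $1$ | $26$ | $8/9$ | $8/13$ | $7/9$ | $5$ | $0.83139$ | $-0.30031$ | $0.0022$ |
| (ii) | $1$ | $20$ | $4/5$ | $9/14$ | $3/5$ | $100/19$ | $0.69575$ | $-0.44950$ | $0.0020$ |
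| (iii) | $1$ | $17$ | $8/9$ | $9/17$ | $7/9$ | $4$ | $0.80112$ | $-0.24697$ | $0.0280$ |
| (iii) | $9/7$ | $17$ | $8/9$ | $9/17$ | $47/81$ | $4$ | $0.63181$ | $-0.26107$ | $0.0020$ |
| (iv) | $1$ | $10$ | $7/8$ | $2/5$ | $3/4$ | $3$ | $0.69375$ | $-0.14688$ | $0.0651$ |
| (iv) | $2$ | $10$ | $7/8$ | $2/5$ | $5/16$ | $3$ | $0.36563$ | $-0.20156$ | $0.0051$ |

In every row, $c_0>0$ and $\sigma(1-d/q)=\gamma$. Both $\lambda$ and $G$ are affine in $1/n$, so $c_0$ is concave in $1/n$. Thus $c_0>0$ on the whole ranges in (iii) and (iv).

In case (ii), $c_2=19/28$ and $c_1=27/133>0$. In the planar cases, $c_2=1$ and $c_1=0$. There a small increase of $\theta$ lowers $H$, which makes $c_1$ positive and keeps $c_0$ positive.

Finally, a small increase of $\sigma$ gives $\gamma_0>\gamma$ and keeps $c_0,c_1,c_2$ positive. The lower bound now follows from (3.2). ∎

### 3.3 Proof of Theorem 2.5

By (T2), it suffices to treat smooth solutions with $0<u\le2$ in $(-\frac34,0]\times B_{3/4}$. Propositions 3.1 and 3.2 give $\mathcal D\ge c\mu(1+|\mathcal M|^2)$. We also have $|F|\le Kv^{\sigma-1}|\nabla v|^{q+1}(1+|\mathcal M|)$. Since $v$ is bounded above, it follows that

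$$
|F|^2\le K\,\mathcal D\,|\nabla v|^q,\qquad |\nabla v|^{q+2}\le K\,\mathcal D .
\tag{3.3}
$$

Let $0\le\zeta\le1$ be a smooth cutoff that vanishes near the parabolic boundary and equals $1$ on $[-\frac12,0]\times B_{1/2}$. Multiply the identity of Proposition 3.1 by $\zeta^{q+2}$ and integrate in space. By (3.3) and Young's inequality,

$$
\begin{aligned}
\frac1q\frac{d}{dt}\int\zeta^{q+2}|\nabla v|^q+\int\zeta^{q+2}\mathcal D
&\le K\int\zeta^{q+1}\big(|F|+|\nabla v|^q\big)\\
&\le\frac12\int\zeta^{q+2}\mathcal D+K\int\zeta^q|\nabla v|^q\\
&\le\int\zeta^{q+2}\mathcal D+K .
\end{aligned}
$$

Hence $\int_{B_{1/2}}|\nabla v(t)|^q\le K$ for $-\frac12\le t\le0$. By Morrey's inequality, $v(t)$ is bounded in $C^{1-d/q}(B_{1/2})$. Since $u^n=v^\sigma$ and $\sigma<1$, the function $u^n(t)$ is bounded in $C^{\gamma_0}(B_{1/2})$. ∎

## 4 Gradient estimate for problem (1.1)–(1.2)

We regard the concentration as given and study

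$$
\partial_tu=\nabla\cdot\big(a(u)\nabla u-g(t,u)\nabla\Psi\big)\quad\text{in }(t_0,T)\times\Omega,
\tag{4.1}
$$

with zero flux through $\partial\Omega$. The function $g$ is measurable in $t$ and $C^1$ in $z\in[0,1]$, and $\Psi\in L^p(t_0,T;W^{2,p}(\Omega))$. We assume

$$
g(t,0)=g(t,1)=0,\qquad|\partial_zg|\le\Lambda,\qquad\nabla\Psi\cdot\eta=0,\qquad\|\nabla\Psi\|_\infty+\|\Delta\Psi\|_p\le\Lambda ,
\tag{4.2}
$$

with norms taken in space and time. Weak solutions are understood as in Definition 2.1.

### 4.1 Uniqueness for a given drift

**Proposition 4.1.** *Assume (2.1) and (4.2). Every weak solution of (4.1) lies in $L^2(t_0,T;H^1(\Omega))$, with a bound depending only on $a,\Omega,\Lambda$ and $T-t_0$. It is determined by its initial value.*

*Proof.* For $0<\delta<\frac12$, let $u_\delta$ be the truncation of $u$ to $[\delta,1-\delta]$. Define $\phi_\delta$ and $\Theta_\delta$ by

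$$
\phi_\delta''=\frac{1_{(\delta,1-\delta)}}{a},\qquad\phi_\delta(\tfrac12)=\phi_\delta'(\tfrac12)=0,\qquad\Theta_\delta(t,z)=\int_{1/2}^zg(t,\xi)\phi_\delta''(\xi)\,d\xi .
$$

Both $\phi_\delta$ and $|\Theta_\delta|$ are bounded by $K\int_0^1\omega/a$, which is finite because $n<2$.

The functions $u_\delta$ and $\phi_\delta'(u)$ are Lipschitz functions of $A(u)$. We may therefore test (4.1) with $\phi_\delta'(u)$. The chain rule for convex functions [2] and an integration by parts in the drift term give

$$
\iint|\nabla u_\delta|^2\le|\Omega|\sup\phi_\delta+\sup|\Theta_\delta|\;\|\Delta\Psi\|_1\le K .
$$

Letting $\delta\to0$ proves the first claim.

Now let $u,\tilde u$ be two solutions. Test the difference of their equations with $\min\{(u-\tilde u)_+/\delta,1\}$, and write

$$
a(u)\nabla u-a(\tilde u)\nabla\tilde u=a(u)\nabla(u-\tilde u)+\big(a(u)-a(\tilde u)\big)\nabla\tilde u .
$$

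The first term is dissipative. Since $a$ and $g$ are Lipschitz in $z$, the second term and the drift contribute at most

$$
K\iint_{\{0<u-\tilde u<\delta\}}(1+|\nabla\tilde u|)\,|\nabla(u-\tilde u)| ,
$$

which tends to zero with $\delta$. Thus $\int_\Omega(u-\tilde u)_+$ is nonincreasing, and uniqueness follows. ∎

### 4.2 An a priori estimate

Assume one of (i)–(iv), and put

$$
b=\frac n\gamma,\qquad\Phi(z)=\int_0^z\omega^{b-1}.
$$

In all four cases, $n<b<n+1$. On the middle half of an interval $[z',z]\subset[0,1]$ we have $\omega\ge(z-z')/8$. Consequently,

$$
|z-z'|^b\le K|\Phi(z)-\Phi(z')|\qquad\text{for }z,z'\in[0,1].
\tag{4.3}
$$

**Proposition 4.2.** *Let $u\in W^{2,1}_p((t_0,T)\times\Omega)$ solve (4.1)–(4.2), with $0<u<1$ on the closed cylinder. Then*

$$
\|\nabla\Phi(u(t))\|_\infty\le K(t-t_0)^{-1/2}\qquad\text{for }t_0<t\le T,
$$

*where $K$ depends only on $a,\Omega,\Lambda$ and $T-t_0$.*

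*Proof.* Suppose not. Then there are solutions $u_j$, with data $g_j,\Psi_j$ satisfying (4.2), such that the maximum of $(t-t_0)^{1/2}|\nabla\Phi(u_j)|$ tends to infinity. Let it be attained at $(t_j,x_j)$, and set

$$
M_j=|\nabla\Phi(u_j)|(t_j,x_j),\qquad h_j=u_j(t_j,x_j).
$$

Then $(t_j-t_0)M_j^2\to\infty$, and

$$
|\nabla\Phi(u_j)|\le\sqrt2\,M_j\qquad\text{for }\tfrac12(t_0+t_j)\le t\le t_j .
\tag{4.4}
$$

The assumptions keep their form under $u\mapsto1-u$. After passing to a subsequence, we may therefore assume that $M_j\ge1$, $h_j\le\frac12$ and $h_j\to h$.

*Step 1: rescaling.* Put $\rho_j=h_j^b/M_j$ and $\tau_j=\rho_j^2/h_j^n$. Since $b>n$, we have $\tau_j\le\rho_j/M_j\le M_j^{-2}$. On $\Omega_j=(\Omega-x_j)/\rho_j$, define

$$
U_j(s,y)=h_j^{-1}u_j(t_j+\tau_js,\;x_j+\rho_jy).
$$

The time interval in (4.4) becomes $[-S_j,0]$, with $S_j\to\infty$. The equation becomes

$$
\partial_sU_j=\nabla\cdot J_j,\qquad J_j=\nabla A_j(U_j)-\tilde g_j(s,U_j)V_j ,
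$$

with zero boundary flux. Here

$$
A_j(z)=\frac{A(h_jz)}{h_j^{n+1}},\qquad \tilde g_j(s,z)=\frac{g_j(t_j+\tau_js,h_jz)}{h_j},\qquad V_j=\frac{\tau_j}{\rho_j}\nabla_x\Psi_j .
$$

By (4.2),

$$
|\partial_z\tilde g_j|\le\Lambda,\qquad|V_j|\le\frac{\Lambda}{M_j},\qquad\|\nabla\cdot V_j\|_p\le\Lambda\tau_j^{1-1/p}\rho_j^{-d/p}\le\Lambda .
\tag{4.5}
$$

The normalization gives

$$
U_j(0,0)=1,\qquad|\nabla U_j(0,0)|=(1-h_j)^{1-b}\ge1 .
\tag{4.6}
$$

Any two points $x,x'\in\Omega$ are joined in $\Omega$ by a path of length at most $K|x-x'|$. Thus (4.3), (4.4) and the bound $a\le K\omega^n$ give, for $-S_j\le s\le0$,

$$
|U_j(s,y)-U_j(s,y')|\le K|y-y'|^{1/b},\qquad|J_j|\le K\big(U_j^{\,n+1-b}+U_j/M_j\big).
\tag{4.7}
$$

*Step 2: growth and compactness.* Fix a smooth cutoff $\zeta\ge0$, supported in $B_1$ and equal to $1$ on $B_{1/2}$. For $y_0\in\overline{\Omega_j}$ and $R\le M_j$, let $\bar U(s)$ be the average of $U_j(s,\cdot)$ over $\Omega_j$ with weight $\zeta((y-y_0)/R)$. Since $R\rho_j\le1$, the total weight is comparable to $R^d$. By (4.7) and the equation,

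$$
|U_j(s,\cdot)-\bar U(s)|\le K_1R^{1/b}\ \text{ on }B_R(y_0)\cap\Omega_j,\qquad|\bar U'(s)|\le\frac KR\sup_{B_R(y_0)\cap\Omega_j}|J_j(s,\cdot)| .
\tag{4.8}
$$

Take $y_0=0$ and $1\le R\le M_j$. Then $\bar U(0)\le(1+K_1)R^{1/b}$. Going backward in time, as long as $\bar U\le(2+K_1)R^{1/b}$, we obtain $|\bar U'|\le KR^{1/b+\gamma-2}$ from (4.7) and (4.8). Hence there are constants $c,K>0$ such that, for every $R\ge1$ and all sufficiently large $j$,

$$
U_j\le KR^{1/b}\qquad\text{on }[-cR^{2-\gamma},0]\times(B_R\cap\Omega_j).
\tag{4.9}
$$

In particular, $U_j$ and $J_j$ are locally bounded. Applying (4.8) with small $R$ shows that the $U_j$ are locally equicontinuous in time as well as in space.

Along a subsequence, $\Omega_j$ converges to $\mathbb R^d$ or to a half-space whose closure contains $0$. Also $U_j$ converges locally uniformly to a continuous function $U$, and $\nabla A_j(U_j)$ converges locally weakly-$*$ in $L^\infty$. Since $V_j\to0$, the limit is a weak solution of

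$$
\partial_sU=\Delta A_\infty(U),\qquad
A_\infty(z)=\begin{cases}h^{-n-1}A(hz)&\text{if }h>0,\\ a_0z^{n+1}/(n+1)&\text{if }h=0.\end{cases}
$$

In the half-space case it has zero boundary flux, and we extend it by even reflection. In both cases, $U$ solves this equation in $(-\infty,0]\times\mathbb R^d$ and satisfies the growth bound (4.9) there.

*Step 3: the function $U(0,\cdot)$ is constant.* Suppose $h>0$. The functions $hU(h^nR^2s,Ry)$ solve $\partial_su=\Delta A(u)$ and take values in $[0,1]$. By (T3), they have a common modulus of continuity. Letting $R\to\infty$ gives $U(0,\cdot)\equiv1$.

Suppose $h=0$. For a large constant $L$, independent of $R\ge1$, consider

$$
(LR^{1/b})^{-1}\,U\big(a_0^{-1}L^{-n}R^{2-\gamma}s,\;Ry\big).
$$

This function solves (2.5). By (4.9), it takes values in $[0,1]$ on $(-1,0]\times B_1$. Theorem 2.5 gives

$$
|U^n(0,y)-1|\le KR^{\gamma-\gamma_0}|y|^{\gamma_0}\qquad\text{for }|y|<R/2 .
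$$

Since $\gamma_0>\gamma$, letting $R\to\infty$ again gives $U(0,\cdot)\equiv1$.

*Step 4: contradiction.* By equicontinuity, there is $\delta>0$ such that $\frac12\le U_j\le\frac32$ on $(-\delta^2,0]\times(B_\delta\cap\Omega_j)$ for all large $j$. On this set $u_j\le\frac34$, so (4.4) gives $|\nabla U_j|\le K$.

The functions $A_j'$ converge uniformly on $[\frac12,\frac32]$ to a positive continuous function. Hence the coefficients $e_j=A_j'(U_j)$ are equicontinuous and lie between two positive constants. The function $W_j=A_j(U_j)$ has zero normal derivative and solves

$$
\partial_sW_j-e_j\Delta W_j=-e_j\big(\partial_z\tilde g_j\,\nabla U_j\cdot V_j+\tilde g_j\,\nabla\cdot V_j\big).
\tag{4.10}
$$

By (4.5), the right-hand side is bounded in $L^p$. By (T1), the gradients $\nabla W_j(0,\cdot)$ are uniformly Hölder continuous near $0$. By Step 3, $W_j(0,\cdot)$ tends uniformly to a constant there. Therefore $\nabla W_j(0,0)\to0$, which contradicts (4.6). ∎

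### 4.3 Passage to weak solutions

**Proposition 4.3.** *The estimate of Proposition 4.2 holds for every weak solution $u$ of (4.1)–(4.2). Moreover, $u$ is continuous on $(t_0,T]\times\overline\Omega$, and $\nabla u$ is continuous at the points of this set where $0<u<1$.*

*Proof.* Choose smooth approximations $g_k$ of $g$ that vanish at $z=0,1$ and satisfy $|\partial_zg_k|\le\Lambda$. Obtain $\Psi_k$ by mollifying $\Psi$ in time and applying the Neumann heat semigroup at time $1/k$. This semigroup commutes with the Neumann Laplacian and is bounded on $W^{1,\infty}(\Omega)$. Thus $(g_k,\Psi_k)$ satisfies (4.2) with a constant independent of $k$.

Choose smooth initial values in $[1/k,1-1/k]$, constant near $\partial\Omega$, that converge to $u(t_0)$ in $L^2$. Let $L_k=\Lambda\|\Delta\Psi_k\|_\infty$. Then $k^{-1}e^{-L_k(t-t_0)}$ is a subsolution of the approximate problem, and $1-k^{-1}e^{-L_k(t-t_0)}$ is a supersolution. The problem is uniformly parabolic between these barriers. It therefore has a solution $u_k\in W^{2,1}_p$ to which Proposition 4.2 applies.

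By Proposition 4.1, $u_k$ is bounded in $L^2(t_0,T;H^1)$, so $\partial_tu_k$ is bounded in $L^2(t_0,T;(H^1)')$. A subsequence converges in $L^2((t_0,T)\times\Omega)$ and in $C([t_0,T];(H^1)')$ to a weak solution with initial value $u(t_0)$. By uniqueness, the limit is $u$.

Proposition 4.2 and (4.3) give uniform spatial Hölder bounds away from $t_0$. Hence the convergence is locally uniform on $(t_0,T]\times\overline\Omega$. It follows that $u$ is continuous and that the Lipschitz bound for $\Phi(u_k)$ passes to the limit.

Near a point where $0<u<1$, the coefficients $a(u_k)$ are equicontinuous and bounded below, and the gradients $\nabla u_k$ are bounded. Applying (T1) to $A(u_k)$, as in (4.10), shows that $\nabla u$ is continuous there. ∎

### 4.4 Proof of Theorem 2.2

The comparison principle for the second equation of (1.1) gives

$$
0\le C\le(\|C_0\|_\infty+\alpha T)\,e^{T\|f\|_\infty}.
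$$

Thus $\partial_tC-\Delta C$ is bounded, and $C$ is bounded in $W^{2,1}_p((\tau/2,T)\times\Omega)$. Since $p>d+2$, its gradient is bounded there. So $u=N$ solves (4.1)–(4.2) with $t_0=\tau/2$, $g=\chi$ and $\Psi=C$. Propositions 4.1 and 4.3, together with (4.3), give all the claims for $\tau>0$.

Now let $N_0,C_0\in C^2(\overline\Omega)$ have zero normal derivative. Then $C$ is bounded in $W^{2,1}_p(Q_T)$. Extend the problem to $-1<t<0$ by setting

$$
u=N_0,\qquad g=a,\qquad\Psi=N_0 .
$$

The flux in (4.1) vanishes identically for these times, and (4.2) holds on $(-1,T)$. The extended function is therefore a weak solution with $t_0=-1$. The same propositions give the claims on $[0,T]$. ∎

## 5 Loss of the gradient bound in dimension $d\ge4$

This section proves Theorem 2.4. We construct a radial solution of $\partial_tN=\Delta A(N)$ whose vacuum region closes, and then choose a control that keeps $C$ constant in space. We write $r=|x|$ and set

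$$
\kappa=\frac58,\qquad k=\frac{4d-9}{8},\qquad\text{so that }\ d-2-2k=\frac14 .
$$

### 5.1 Construction of approximate solutions

Fix $\varepsilon\in(0,\frac14]$ so small that $a'\ge0$ and $a_0z/2\le a(z)\le2a_0z$ on $[0,2\varepsilon]$. It will be reduced once more below. For $0<\nu\le1$, let $u_\nu$ solve $\partial_tu=\Delta A(u)$ in $B_1$, with the Neumann condition and

$$
u_\nu(0)=\frac\varepsilon2\Big(\varphi+\sqrt{\varphi^2+\nu^2}\Big),\qquad\varphi=-\cos(\pi r).
$$

This solution is classical, radial, and smooth for $t>0$. It satisfies $0<u_\nu<2\varepsilon$ and is nondecreasing in $\nu$. The maximum principle for $\partial_rA(u_\nu)$ shows that it is nondecreasing in $r$. Conservation of mass then gives

$$
u_\nu(t,1)\ge m_0:=\frac{\varepsilon}{|B_1|}\int_{B_1}\varphi_+>0 .
\tag{5.1}
$$

### 5.2 A lower bound for the flux

**Proposition 5.1.** *If $\varepsilon$ is small enough, there is $c>0$, independent of $\nu$, such that $u=u_\nu$ satisfies*

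$$
\mathcal J:=r\,\partial_rA(u)+2kA(u)-c\,r^\kappa u+c\sqrt{\nu u}>0\qquad\text{for }t\ge0,\ 0\le r\le1 .
$$

*Proof.* Put $w=r\,\partial_ru\ge0$, $\psi=cr^\kappa$ and $h(z)=c\sqrt{\nu z}$.

We first check the initial and boundary values. Clearly $\mathcal J>0$ at $r=0$. It is also positive for $t=0$ and $r\le\frac12$, because $u<\nu$ there. In general,

$$
\mathcal J/u\ge\tfrac12a_0(w+ku)-c .
$$

For $t=0$ and $r\ge\frac12$, we have $w+ku\ge\varepsilon(\varphi'/4+k\varphi)$, which has a positive minimum. At $r=1$, (5.1) gives $w+ku\ge km_0$. Hence, for a small $c$ independent of $\nu$, $\mathcal J$ is positive at $t=0$, at $r=0$ and at $r=1$.

Suppose that $\mathcal J$ vanishes for the first time at some point. Then $t>0$ and $0<r<1$ there. With $\mathcal L=\partial_t-a(u)\Delta$, we have at this point

$$
\mathcal J=0,\qquad\partial_r\mathcal J=0,\qquad\mathcal L\mathcal J\le0 .
$$

Below, $a$, $A$, $h$ and their derivatives are evaluated at $u$. Direct computation gives

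$$
\mathcal LA=0,\qquad\mathcal L(r\partial_rA)=(a'w-2a)\Delta A,\qquad r^2\mathcal Lh=(a'h'-ah'')w^2,
$$

$$
r^2\mathcal L(\psi u)=a'\psi w^2-2\kappa a\psi w-\kappa(\kappa+d-2)a\psi u .
$$

The condition $\partial_r\mathcal J=0$ reads

$$
r^2\Delta A=\tfrac14aw+\psi w+\kappa\psi u-h'w .
$$

Combining these identities, we obtain

$$
\frac{r^2}{a}\mathcal L\mathcal J=\frac14a'w^2-\frac12aw+\psi E+2h'w-h''w^2,
$$

where

$$
E=\Big(\kappa\frac{ua'}{a}+2\kappa-2\Big)w+\kappa(\kappa+d-4)u .
$$

The condition $\mathcal J=0$ reads $\psi=(aw+2kA)/u+2h'$. Therefore

$$
\frac{r^2}{a}\mathcal L\mathcal J=\mathcal Q+2h'(E+w)-h''w^2,\qquad
\mathcal Q=\frac14a'w^2-\frac12aw+\frac{aw+2kA}{u}\,E .
$$

The last two terms in the first formula are nonnegative, since $h'>0>h''$, $a'\ge0$, $2\kappa>1$ and $d\ge4$.

We view $\mathcal Q$ as a quadratic form in $(w,u)$ whose coefficients depend on $a'$, $a/u$, $2A/u^2$ and $ua'/a$. As $u\to0$, these four quantities tend to $a_0,a_0,a_0$ and $1$. The limiting form is

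$$
a_0\Big[\frac18w^2+\Big(-\frac7{32}+\frac9{16}(d-4)\Big)uw+k\kappa(\kappa+d-4)u^2\Big].
$$

For $u,w\ge0$ and $d\ge4$, it is at least its value at $d=4$, namely

$$
\frac{a_0}8\Big[\Big(w-\frac78u\Big)^2+\frac{63}{32}u^2\Big].
$$

This form is positive definite. Hence $\mathcal Q>0$ if $\varepsilon$ is small enough, depending only on $a$ and $d$. Then $\mathcal L\mathcal J>0$, a contradiction. ∎

### 5.3 Proof of Theorem 2.4

Let $T=1/A(m_0)$. As $\nu\downarrow0$, the functions $u_\nu$ decrease pointwise to a function $N$ that is nondecreasing in $r$. By conservation of mass, they also converge in $C([0,T];L^1)$. By the bound in Proposition 4.1, $N$ is a weak solution of $\partial_tN=\Delta A(N)$, with the Lipschitz initial value $N_0=\varepsilon\varphi_+$.

For any constant $C_0>0$, set

$$
C=C_0e^{-\beta t},\qquad f=-\alpha N/C .
$$

Then $f$ is bounded and $(N,C)$ is a weak solution of (1.1)–(1.2). The density has three further properties.

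*(a) The vacuum persists for a short time.* Let $0\le\zeta\le1$ be smooth, equal to $0$ on $B_{1/4}$ and to $1$ outside $B_{1/2}$. For $0<y\le\frac12$, the function $\bar u=y(\nu+\zeta^2)$ satisfies

$$
\Delta A(\bar u)=a(\bar u)\,y\,\Delta\zeta^2+4a'(\bar u)\,y^2\zeta^2|\nabla\zeta|^2\le K\bar u ,
$$

with $K$ independent of $\nu$ and $y$. Taking $y=\varepsilon e^{Kt}$ gives a supersolution for as long as $y\le\frac12$, and it lies above $u_\nu$ at $t=0$. Hence $N=0$ on $[0,\tau]\times B_{1/4}$ for some $\tau\in(0,T)$.

*(b) Every radius is reached before time $T$.* The radial function $W=\int_0^TA(u_\nu)\,dt$ satisfies $\Delta W=u_\nu(T)-u_\nu(0)\le1$, so $\partial_rW\le r/d$. By (5.1), $W(1)\ge1$. Thus $W\ge\frac12$ everywhere. Letting $\nu\to0$, we see that for every $r$ there is $t<T$ with $N(t,r)>0$.

*(c) If $0<r\le\frac12$ and $N(t,r)>0$, then $N(t,2r)\ge c'r^\kappa$, with $c'>0$ independent of $t$ and $r$.* Indeed, $u_\nu(t,\rho)\ge N(t,r)$ for $r\le\rho\le2r$. Proposition 5.1 then gives

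$$
2a_0\big(\rho\,\partial_\rho u_\nu+ku_\nu\big)\ge c\rho^\kappa-c\sqrt{\nu/N(t,r)} .
$$

Multiply by $\rho^{k-1}$, integrate over $(r,2r)$ and let $\nu\to0$.

Suppose now that $N\in L^\infty(\tau,T;C^{\gamma'}(\overline\Omega))$ for some $\gamma'\in(\kappa,1)$. By continuity in $L^1$ and monotonicity in $r$, the Hölder bound holds for all $t\in[\tau,T]$ and $0<r<1$, and $N$ is continuous on this set. For $0<r<\frac14$, let

$$
t_r=\inf\{t\ge\tau:\ N(t,r)>0\}.
$$

By (a), (b) and continuity, $t_r<T$ and $N(t_r,r)=0$. By (c) and continuity, $N(t_r,2r)\ge c'r^\kappa$. Thus $c'r^\kappa\le Kr^{\gamma'}$ for all small $r$, which is impossible.

Finally, suppose that $\sqrt{a(N)}\,\nabla N$ were bounded on $(\tau,T)\times\Omega$. Since $a(N)\ge a_0N/2$, the function $N^{3/2}$ would be uniformly Lipschitz in space. Then $N$ would lie in $L^\infty(\tau,T;C^{2/3}(\overline\Omega))$, which is excluded because $2/3>5/8$. ∎

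## 6 Conclusion

For a diffusivity with two simple zeros, the gradient hypothesis of [10] holds in dimensions two and three for every weak solution and every bounded control. This is true away from the initial time, and up to it for compatible $C^2$ data. From dimension four on, the closing of a vacuum region can destroy the bound. In the plane, the bound also holds when both zeros have the same order $n\le9/7$.

We have not determined the largest admissible order $n$, nor the exact optimal Hölder exponent. Section 4 uses the porous medium estimate only through Theorem 2.5, so any improvement of its exponents carries over to the controlled system.
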